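# THE NUMBER OF ATOMS OF THE LEAST FAVORABLE DISTRIBUTION FOR A NORMAL MEAN UNDER MOMENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

The mean of a normal distribution with variance 1 is estimated under squared error loss, and the prior is known only to obey upper bounds on its first $k$ even moments. Feldman (1991) showed that the least favorable distribution is either normal or discrete. In the discrete case we determine the number $N$ of its atoms up to a constant factor. The factor depends only on $k$ and on a positive lower bound for the variance of the widest centered normal prior that obeys the constraints.

For $\sigma\ge1$ and $k\ge2$, the single constraint $E\theta^{2k}\le\sigma^{2k}$ gives $N$ of order $\sigma^{2(k+1)/(k-1)}$. The pair $E\theta^2\le\sigma^2$, $E\theta^4\le(3-\varepsilon)\sigma^4$, with $0<\varepsilon\le2$, gives $N$ of order $\sigma^6/\varepsilon$.

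With the same uniformity, the largest atom is of order $\sqrt N$, and for large $N$ the minimax risk falls short of a Fisher information bound by an amount between $e^{-CN}$ and $e^{-cN}$.

## 1. Introduction.

We observe $X\sim N(\theta,1)$. The risk of an estimator $\delta$ is $R(\theta,\delta)=E_\theta(\delta(X)-\theta)^2$. For a prior $\tau$, denote the posterior mean by $\delta_\tau$, and put
$$r(\tau)=\int R(\theta,\delta_\tau)\,d\tau(\theta),\qquad \mu_j(\tau)=\int\theta^{2j}\,d\tau(\theta).$$
All that is known about the prior is that it belongs to
$$P_k=\{\tau:\ \mu_j(\tau)\le m_j,\ j=1,\dots,k\},$$
where $0<m_j\le\infty$ and $m_k<\infty$. A prior $\tau_k$ that maximizes $r$ on $P_k$ is least favorable, and its Bayes rule is minimax over $P_k$.

By Theorem 1 of Feldman (1991), $\tau_k=N(0,m_1)$ if this distribution belongs to $P_k$, and otherwise the support of $\tau_k$ has no accumulation point. That theorem does not tell how many atoms there are, how far they extend, or how fast they multiply as the constraints come close to admitting the normal solution. We answer these questions up to constant factors, which are uniform as long as the bounds $m_j$ stay away from zero.

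## 2. Background.

Let $\phi$ be the standard normal density, $h_\tau=\tau*\phi$ and $\psi_\tau=-h_\tau'/h_\tau$. Write $I(f)=\int f'^2/f$ for the Fisher information. Then $\delta_\tau(x)=x-\psi_\tau(x)$, and the identities of Brown and Stein [see Bickel (1981)] read
$$r(\tau)=1-I(h_\tau),\qquad R(\theta,\delta_\tau)=1+E_\theta\big(\psi_\tau^2(X)-2\psi_\tau'(X)\big).\tag{2.1}$$
We shall also use $|\psi_\tau(x)|\le|x|+E_\tau|\theta|$, which is (1.3) of Feldman (1991). Comparison with the best linear rule gives
$$r(\tau)\le\mu_1(\tau)/(1+\mu_1(\tau)),\tag{2.2}$$
with equality only if $\tau$ is centered normal.

The function $r$ is concave and weakly upper semicontinuous [Huber (1964)], and $P_k$ is weakly compact, so $\tau_k$ exists. If there were two maximizers, the Bayes rule of their average would be Bayes for both, and they would have the same marginal density. Hence $\tau_k$ is unique and symmetric.

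Discreteness of least favorable priors goes back to Ghosh (1964) for a bounded mean, and to Bickel and Collins (1983) for other mixture problems. The moment problem underlies minimax estimation over $l_p$ balls [Donoho and Johnstone (1994)]. Dytso, Poor, Bustin and Shamai (2018) showed that a moment constraint of faster than quadratic growth makes the support bounded, so that in Feldman's discrete case it is finite.

Less is known about the number of atoms. Barletta and Dytso (2026) proved that $I(h_\tau)\ge c(\log N)/N^2$ for every prior with $N$ atoms. Under $E\theta^4\le\sigma^4$ this yields $N\ge c\sigma\sqrt{\log\sigma}$ for large $\sigma$, which is the best earlier lower bound that we know. The true order turns out to be $\sigma^6$.

Sharper results exist for a related problem, the input that maximizes mutual information under $|\theta|\le A$. Dytso, Yagli, Poor and Shamai (2020) bounded its number of atoms by $CA^2$ by counting complex zeros. Firdaus, Barletta and Dytso (2026) obtained the lower bound $cA^{4/3}$, and the exact asymptotics are now known; see Li (2026) and the references there.

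Our proof borrows three ideas. The upper bound counts zeros, as in Dytso et al. (2020). The comparison of the marginal density with a minimizer of Fisher information comes from Levit (1980) and Bickel (1981). The principle that a very accurate finite normal mixture needs many components is studied by Ma, Wu and Yang (2024), and Firdaus, Barletta and Dytso (2026) apply it with band-limited test functions. The new points are that the ground state of an anharmonic oscillator is a positive normal mixture up to an exponentially small error, and that the exponent of this error can be read from the constraints.

## 3. The main theorems.

Let
$$s=\min_{1\le j\le k}\big(m_j/(2j-1)!!\big)^{1/j}$$
be the largest variance of a centered normal distribution in $P_k$. For $2\le j\le k$ we measure how much the $j$th constraint adds to the preceding ones. Put $\varepsilon_j=0$ if $m_j=\infty$, and $\varepsilon_j=1$ if $m_j$ is the first finite bound. In the remaining case put
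$$\varepsilon_j=\big(1-m_j/\mu_j(\tau_{j-1})\big)_+,$$
where $\tau_{j-1}$ is least favorable under the first $j-1$ constraints. Finally, let
$$\Phi=\min_{2\le j\le k}\big(s^{j+1}/\varepsilon_j\big)^{1/(j-1)}.$$
Thus $\Phi=\infty$ exactly when $m_1<\infty$ and $N(0,m_1)\in P_k$.

**THEOREM 1.** *Let $k\ge2$ and $s_0>0$. There are positive constants $c$ and $C$, depending only on $k$ and $s_0$, such that the following holds whenever $s\ge s_0$. If $\Phi=\infty$, then $\tau_k=N(0,m_1)$. Otherwise $\tau_k$ is supported on a finite number $N$ of points, and:*

(i) *$c\Phi\le N\le C\Phi$;*

(ii) *the largest atom $B$ satisfies $c\sqrt\Phi\le B\le C\sqrt\Phi$;*

(iii) *every interval of length $C/\sqrt\Phi$ inside $[-c\sqrt\Phi,c\sqrt\Phi]$ contains an atom.*

**PROOF.** Constants depend only on $k$ and $s_0$. Those without a subscript may change from line to line, and $\asymp$ denotes equality up to such constants. We write $h,\psi,\delta$ for the functions belonging to $\tau_k$, and $v=\mu_1(\tau_k)$. Steps 1–6 prove the theorem with $\Phi$ replaced by a quantity $L^2$ defined through Lagrange multipliers. Step 7 shows that $L^2\asymp\Phi$.

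*Step 1. The multipliers.* The point mass at 0 satisfies all the constraints strictly. The multiplier theorem for convex programs [Luenberger (1969), Section 8.3] therefore gives $a_1,\dots,a_k\ge0$, with $a_j=0$ unless $\mu_j(\tau_k)=m_j$, such that $\tau_k$ minimizes
$$J(\tau)=I(h_\tau)+\int V\,d\tau,\qquad V(\theta)=\sum_{j=1}^ka_j\theta^{2j},$$
over all priors with a finite $2k$th moment.

Let $\tau^t$ be the mixture of $\tau_k$ and the point mass at $\theta$, with weights $1-t$ and $t$. Then
$$(1-t)r(\tau_k)+tR(\theta,\delta_{\tau^t})\le r(\tau^t)\le r(\tau_k)+t\Big(V(\theta)-\int V\,d\tau_k\Big).$$
As $t\to0$, $\delta_{\tau^t}\to\delta$ pointwise, and Fatou's lemma gives
$$F(\theta):=a_0+V(\theta)-R(\theta,\delta)\ge0,\qquad a_0=r(\tau_k)-\int V\,d\tau_k.\tag{3.1}$$
By the bound on $\psi$, the risk is continuous and $O(1+\theta^2)$. Since $\int F\,d\tau_k=0$, the function $F$ vanishes on the support of $\tau_k$. Also $0\le R(0,\delta)\le a_0\le1$.

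We claim that
$$s\le v\le ks,\qquad a_1\le\frac1{1+s},\qquad c\le\sum_{j=1}^ka_js^{j+1}\le4.\tag{3.2}$$
The first pair of bounds follows from $r(\tau_k)\ge s/(1+s)$, (2.2), Jensen's inequality and $(2j-1)!!\le j^j$. For the others, use $J(\tau_k)\le J(N(0,t))$, which implies
$$\frac1{1+v}+\sum a_jm_j\le\frac1{1+t}+\sum a_j(2j-1)!!\,t^j,$$
with the convention $0\cdot\infty=0$. The choice $t=0$ gives $a_1\le1/(1+v)$. The choice $t=s/2$ gives $\sum a_js^j\le\sum a_jm_j\le4/s$. The choice $t=1+2v$ gives $\sum a_js^j\ge c/s$.

Define
$$L=\min_{2\le j\le k}a_j^{-1/(2j-2)}.$$
By (3.2), $L^2\ge cs\ge c$. If $L=\infty$, then $J(\tau_k)\le J(N(0,v))$ and (2.2) show that $\tau_k$ is normal. Moreover $a_1>0$ by (3.2), so $v=m_1$. In Steps 2–6 we assume $L<\infty$.

*Step 2. The upper bounds.* For $|\theta|\ge L$ we have $V(\theta)\ge\theta^4/L^2$. Hence the support of $\tau_k$ is bounded. If $B$ is its largest point, then $|\delta|\le B$ and $V(B)\le R(B,\delta)\le4B^2$. Thus $B\le2L$.

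The formula $R(z,\delta)=\int(z-\delta(x))^2\phi(x-z)\,dx$ extends $F$ to an entire function, with $|F(z)|\le e^{CL^2}$ for $|z|\le16L$. Furthermore
$$F(4L)\ge256L^2-36L^2\ge L^2.\tag{3.3}$$
The support points are zeros of $F$ within distance $6L$ of $4L$. Jensen's formula on the disc $|z-4L|\le12L$ gives $N\le CL^2$.

*Step 3. The ground state.* In Steps 3–6, $L$ exceeds a sufficiently large constant. Let $H_n$ be the monic Hermite polynomials, so that $E_\theta H_n(X)=\theta^n$, and put $W=\sum_{j=1}^k a_jH_{2j}$. This is an even polynomial that tends to $+\infty$.

We use the following standard facts [Berezin and Shubin (1991), Chapter 2]. The operator $-4\,d^2/dx^2+W$ has a simple lowest eigenvalue $\lambda$. Its normalized eigenfunction $u$ is even, positive on the real line and entire, and $u$ and $u'$ decay at least exponentially. The density $f=u^2$ is the unique minimizer of $I(f)+\int Wf$, and the minimum is $\lambda$. The trial density $\phi$ shows that $\lambda\le1$.

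Put $p=-f'/f$, $q=p'$ and $\alpha=\sqrt{a_1}$. The eigenvalue equation and its first two derivatives are
$$p^2-2q=W-\lambda,\qquad(qf)'=-\tfrac12W'f,\qquad q''-pq'=q^2-\tfrac12W''.\tag{3.4}$$
Since $a_j\le L^{2-2j}$ for $j\ge2$, we have, for complex $z$,
$$\big|\tfrac12W''(z)-\alpha^2\big|\le C\sum_{i=1}^{k-1}\Big(\frac{1+|z|^2}{L^2}\Big)^i.\tag{3.5}$$

First we show that $q>0$. By (3.4), $q(x)f(x)=\frac12\int_x^\infty W'f$. Choose $x_0$ so large that each $H_{2j}$, $1\le j\le k$, has a positive derivative on $[x_0,\infty)$ and attains its maximum over $[0,x_0]$ at $x_0$. Then $q>0$ on $[x_0,\infty)$.

As $\max_j a_j\to0$ we have $\lambda\to0$, because $\inf W\le\lambda\le J(N(0,t))$ for every $t$. The differential equation then gives $f/f(0)\to1$ uniformly on $[0,x_0+1]$. Hence there is $c_0>0$ such that $\max_j a_j\le c_0$ implies $\int_x^{x_0+1}H_{2j}'f>0$ for all $x\in[0,x_0]$ and $1\le j\le k$. This proves $q>0$ in that case. If $\max_j a_j>c_0$, then $a_1>c_0$ because $L$ is large. Now $W'(x)\ge(2c_0-CL^{-2})x>0$ for $x>0$, and again $q>0$.

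Thus $f$ is log-concave and $xp(x)\ge0$. The integral formula, with $f(t)\le f(x)e^{-p(1)(t-x)}$ for $t\ge x\ge1$, also gives $q(x)=O(|x|^{2k-1})$ at infinity.

Next let $\omega>0$ be small, $L\ge\omega^{-2}$ and $T=\omega^2L$. In the rest of this step the constants do not depend on $\omega$. Put $Z(x)=(x/(\omega L))^{2k}$. The function $q-Z$ attains its maximum at some point $x_*$. There $q''\le Z''$ and $pq'=pZ'\ge0$, so $q^2\le\frac12W''+Z''$. With $t=|x_*|/(\omega L)$, (3.5) gives
$$q(x_*)\le\alpha+C\omega(1+t^{k-1})\le\alpha+2C\omega+Z(x_*).$$
Hence $q\le\alpha+C\omega+Z$ everywhere.

For a lower bound, note that $\frac12W''\ge\alpha^2-CL^{-2}$ on the real line. At a minimum of $q(x)+tx^2$, where now $t>0$ is arbitrary, (3.4) gives $q^2\ge\alpha^2-CL^{-2}-2t$. Letting $t\to0$ yields $q\ge\alpha-C/L$ everywhere.

Consequently $|q-\alpha|$ and $|q^2-\frac12W''|$ are at most $C\omega$ on $[-T-1,T+1]$. For $0\le x\le T$, the mean value theorem provides $x'\in(x,x+1)$ with $|q'(x')|\le C\omega$. Integrate $(q'f)'=(q^2-\frac12W'')f$ from $x$ to $x'$, and use that $f$ decreases. We obtain
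$$|q(x)-\alpha|+|q'(x)|\le C\omega,\qquad|x|\le T.\tag{3.6}$$

We now leave the real line. Fix $|x|\le T$, put $P(\zeta)=p(x)+q(x)\zeta$, and define $w$ by
$$u(x+\zeta)=u(x)\exp\Big(-\frac12\int_0^\zeta P\Big)w(\zeta).$$
Then $w(0)=1$, $w'(0)=0$ and $w''-Pw'=Yw$, where
$$4Y(\zeta)=W(x+\zeta)-\lambda-P(\zeta)^2+2q(x).$$
Here $Y(0)=0$, $4Y'(0)=-2q'(x)$ and $4Y''(\zeta)=W''(x+\zeta)-2q(x)^2$. By (3.5) and (3.6), $|Y(iy)|\le C\omega(1+y^2)$ for $|y|\le T$.

For $0\le t\le y$, the integrating factor $\exp\int_{it}^{iy}P$ has modulus $e^{-q(x)(y^2-t^2)/2}\le1$. Therefore
$$|w(iy)-1|\le\int_0^y(y-t)\,|Y(it)|\,|w(it)|\,dt.$$
Iteration gives $|w(iy)-1|\le\cosh\big(y\sqrt{C\omega(1+y^2)}\big)-1$. Negative $y$ are handled by conjugation. Squaring $u$, we conclude that for $|x|,|y|\le T$,
$$f(x+iy)=f(x)\,e^{-ip(x)y+q(x)y^2/2}\,(1+\beta(x,y)),\qquad|\beta(x,y)|\le e^{\kappa(1+y^2)}-1,\tag{3.7}$$
where $\kappa=C\sqrt\omega$. We may also assume that $|q-\alpha|\le\kappa$ on $[-T,T]$.

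*Step 4. The ground state is almost a normal mixture.* Define $\gamma$ by $2\gamma=1-(1+s_0)^{-1/2}$. Then $\alpha\le1-2\gamma$ by (3.2). Fix $\omega$ so small that
$$\kappa\le\gamma/4,\qquad\int e^{-\gamma y^2/2}\big(e^{\kappa(1+y^2)}-1\big)\,dy\le1.$$
Put $x_1=T\sqrt{\gamma/20}$. Both $T$ and $x_1$ are now fixed multiples of $L$.

For some $j\ge2$ we have $a_j=L^{2-2j}$, so $W(x_1/4)\ge cL^2$. Since $p^2\ge W-1$ and $p$ increases, $p\ge cL$ on $[x_1/4,\infty)$. Also $f(x_1/4)\le1$, because $f$ is an even unimodal density. It follows that
$$f(x)\le e^{-cL|x|}\quad\text{for }|x|\ge x_1/2,\qquad\text{and hence}\qquad f(0)\ge c/L.\tag{3.8}$$

Let $G(z)=f(z)e^{z^2/2}/f(0)$, and let $K=\log G$ on the real line. Then $K$ is even, $K(0)=0$, and $\gamma\le K''\le1$ on $[-T,T]$. Formula (3.7) becomes
$$G(x+iy)=e^{K(x)+iK'(x)y-K''(x)y^2/2}\,(1+\beta(x,y)).\tag{3.9}$$
In particular $|G(x+iy)|\le Ce^{K(x)-\gamma y^2/4}$. On the horizontal sides of the rectangle $|x|\le x_1$, $|y|\le T$, this gives $|G|\le Ce^{-4x_1^2}$.

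Let $\Gamma_x$ be the segment from $x-iT$ to $x+iT$, and define the real functions
$$\nu_x(\theta)=\frac1{2\pi i}\int_{\Gamma_x}G(z)e^{-\theta z}\,dz.$$
By Cauchy's theorem,
$$|\nu_x(\theta)-\nu_0(\theta)|\le Cx_1e^{-3x_1^2},\qquad|x|,|\theta|\le x_1.\tag{3.10}$$
Put $\theta_1=K'(x_1)\in[\gamma x_1,x_1]$. For $|\theta|\le\theta_1$, let $x\in[-x_1,x_1]$ solve $K'(x)=\theta$, and put $K^*(\theta)=x\theta-K(x)\in[0,x_1^2]$. For this $x$, (3.9) gives
$$\nu_x(\theta)=\frac{e^{-K^*(\theta)}}{2\pi}\int_{-T}^Te^{-K''(x)y^2/2}(1+\beta(x,y))\,dy.$$
By the choice of $\kappa$, the integral lies between 1 and $C$. With (3.10) we get $\nu_0\asymp e^{-K^*}$ on $[-\theta_1,\theta_1]$.

Define $\rho=f(0)\nu_0/\phi$ on this interval and $\rho=0$ outside it. Then $\rho\ge0$, and on the interval
$$\rho\asymp f(0)e^{-U},\qquad U(\theta)=K^*(\theta)-\theta^2/2,\quad U(0)=U'(0)=0,\quad0\le U''\le1/\gamma.\tag{3.11}$$
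We claim that
$$\int(L+|x|)^{2k}\,|\rho*\phi-f|\,dx\le e^{-cL^2}.\tag{3.12}$$

Indeed,
$$\rho*\phi(x)=f(0)e^{-x^2/2}\int_{-\theta_1}^{\theta_1}e^{\theta x}\nu_0(\theta)\,d\theta.$$
Let $|x|\le x_1/2$. In the integral, replace $\nu_0$ by $\nu_{x_1}$ for $\theta>0$ and by $\nu_{-x_1}$ for $\theta<0$. By (3.10) the error is $O(x_1^2e^{-2x_1^2})$. Integration in $\theta$ then produces
$$\frac1{2\pi i}\int_{\Gamma_{x_1}}G(z)\frac{1-e^{\theta_1(x-z)}}{z-x}\,dz-\frac1{2\pi i}\int_{\Gamma_{-x_1}}G(z)\frac{1-e^{\theta_1(z-x)}}{z-x}\,dz.$$
By Cauchy's formula, the two terms without an exponential add up to $G(x)+O(e^{-4x_1^2})$. The exponential term on $\Gamma_{x_1}$ is at most
$$Ce^{K(x_1)+\theta_1(x-x_1)}\le Ce^{K(x)-\gamma(x_1-x)^2/2}\le CG(x)e^{-\gamma x_1^2/8},$$
and the other is bounded in the same way. Since $G(x)\ge1$, we have $\rho*\phi=f\,(1+O(e^{-cL^2}))$ on $|x|\le x_1/2$.

For $|x|\le x_1$, the inequality $\theta x-K^*(\theta)\le K(x)$ gives $\rho*\phi(x)\le Cx_1f(x)$. For $|x|>x_1$, since $\theta_1\le x_1$, we have $\rho*\phi(x)\le\rho*\phi(x_1)e^{-(|x|-x_1)^2/2}$. These bounds and (3.8) prove (3.12).

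*Step 5. The marginal density is close to the ground state.* Let $f_1,f_2$ be smooth positive densities that decay exponentially. Suppose that $p_i=-f_i'/f_i$ and $p_i'$ grow at most polynomially, and put $S_i=p_i^2-2p_i'$. Integration by parts gives
$$\int S_1f_2=\int(p_1-p_2)^2f_2-I(f_2),\tag{3.13}$$
and consequently
$$\int(S_1-S_2)(f_2-f_1)=\int(p_1-p_2)^2(f_1+f_2).\tag{3.14}$$

By (2.1), $F=g*\phi$, where
$$g=a_0-1+W-(\psi^2-2\psi').$$
Since $B\le2L$ and $1-\psi'$ is the posterior variance, $|g(x)|\le C(L+|x|)^{2k}$. By (3.1) and the positivity of $\rho$,
$$\int gh=\int F\,d\tau_k=0\le\int F\rho=\int g\,(\rho*\phi).$$
Apply (3.14) with $f_1=f$ and $f_2=h$. By (3.4), $S_1-S_2$ differs from $g$ by a constant. Therefore
$$\int(p-\psi)^2(f+h)=\int g\,(h-f)\le\int g\,(\rho*\phi-f)\le e^{-cL^2}.\tag{3.15}$$

To pass from this to the densities we use a Hardy inequality. Let $l>0$, $M(x)=(1+|x|/l)^{2k}$ and $\bar M=\int Mf$. If $f_1$ is an even positive $C^1$ density and $p_1=-f_1'/f_1$, then
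$$\int M|f_1-f|\le\frac{\bar M^2}{f(0)}\int M|p-p_1|f_1.\tag{3.16}$$
To see this, put $y=f_1/f$, so that $y'f=(p-p_1)f_1$. Log-concavity gives $M(x+t)f(x+t)\le M(x)f(x)M(t)f(t)/f(0)$ for $x,t\ge0$. Writing $y-y(0)$ as the integral of $y'$ and using Fubini's theorem, we get
$$\int M|f_1-y(0)f|\le\frac{\bar M}{2f(0)}\int M|p-p_1|f_1.$$
The left side also bounds $|1-y(0)|$, and (3.16) follows.

Take $l=1$ and $f_1=h$. By (3.8), (3.15), $B\le2L$ and the Cauchy–Schwarz inequality,
$$\int(1+|x|)^{2k}|h-f|\,dx\le e^{-cL^2}.\tag{3.17}$$

*Step 6. The lower bounds.* By (3.12) and (3.17), $\int|h-\rho*\phi|\le e^{-c_1L^2}$. Both $\tau_k$ and $\rho$ are carried by $[-2L,2L]$ and have mass at most 2. For complex $z$, the Cauchy–Schwarz inequality gives
$$\Big|\int e^{z\theta}(d\tau_k-\rho\,d\theta)\Big|=\Big|e^{-z^2/2}\int e^{zx}(h-\rho*\phi)\,dx\Big|\le Ce^{-c_1L^2/2+2L|z|+2|z|^2}.$$
This is at most $e^{-c_1L^2/4}$ when $|z|\le c_2L$, for a small constant $c_2$.

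Let $|\theta_0|\le c_3L$ and $\xi=U'(\theta_0)$. Choose $c_3$ so small that $|\theta_0|+1\le\theta_1$ and $|\xi|\le c_2L/2$. Put
$$E(\theta)=f(0)^{-1}e^{U(\theta_0)+\xi(\theta-\theta_0)}.$$
By (3.11), $E\rho\le C$ everywhere and $E\rho\ge c$ on $|\theta-\theta_0|\le1$. Let $n=c_2L/8$ and
$$Q(t)=(A^2-t^2)\Big(\frac{\sin t}t\Big)^4.$$
If $A$ is a sufficiently large constant, then
$$\int Q(n(\theta-\theta_0))E(\theta)\rho(\theta)\,d\theta\ge\frac{cA^2-C}n\ge\frac1n.$$

The function $Q$ is integrable and its Fourier transform vanishes outside $[-4,4]$. Hence $Q(n(\theta-\theta_0))E(\theta)$ is a superposition of exponentials $e^{z\theta}$ with $|z|\le c_2L$. The total weight of this superposition is at most $CL$, because $f(0)\ge c/L$ and $U(\theta_0)-\xi\theta_0\le0$. Replacing $\rho$ by $\tau_k$ therefore changes the last integral by at most $CLe^{-c_1L^2/4}$, and leaves it positive.

Since $Q(t)\le0$ for $|t|\ge A$, there is an atom within distance $A/n$ of $\theta_0$. This proves (iii) with $L^2$ in place of $\Phi$, and it gives $N\ge cL^2$ and $B\ge cL$.

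When $L$ is bounded by a constant, the same statements hold after a change of constants: $N\ge1$, $B\ge\sqrt{s_0}$, and (iii) can be made vacuous. Thus for every finite $L$,
$$N\asymp L^2,\qquad B\asymp L.\tag{3.18}$$

*Step 7. Identification of $L$.* We prove $L^{-2}\asymp\Phi^{-1}$ by induction on $k$. For $k=1$ both sides are taken to be zero. A tilde marks the objects belonging to the first $k-1$ constraints, after any trailing infinite bounds are dropped. We put $\tilde a_j=0$ for the missing indices, and $\tilde s=\infty$ if no finite bound remains.

Suppose first that $\tilde s>2ks$. Then $m_k=(2k-1)!!\,s^k\le(ks)^k$, so $\mu_j(\tau_k)\le(ks)^j<m_j$ for $j<k$. Hence $a_j=0$ for $j<k$, and $a_k\asymp s^{-k-1}$ by (3.2). Moreover $\varepsilon_k\ge1/2$, since either $\tilde s=\infty$ or $\mu_k(\tau_{k-1})\ge\tilde s^k$. Both $L^2$ and $\Phi$ are therefore of order $s^{(k+1)/(k-1)}$.

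From now on $s\le\tilde s\le2ks$. By the induction hypothesis it suffices to prove
$$L^{-2}\asymp\tilde L^{-2}+\Psi,\qquad\Psi=(\varepsilon_k/s^{k+1})^{1/(k-1)}.\tag{3.19}$$
If $\varepsilon_k=0$, then $\tau_k=\tau_{k-1}$, and either $L=\tilde L=\infty$ or (3.19) follows from (3.18). Let $\varepsilon_k>0$. Then $a_k>0$, for otherwise $J(\tau_k)\le J(\tau_{k-1})$ would give $r(\tau_k)\ge r(\tau_{k-1})$, contrary to uniqueness. In particular $\mu_k(\tau_k)=m_k$. Let $L_1$ be a large constant.

*Case A: $\min(L,\tilde L)\ge L_1$.* If $\tilde L=\infty$, then $\tilde f$ is the centered normal density with variance $\tilde a_1^{-1/2}$. This variance equals $1+m_1$, since $\tilde J(N(0,t))$ is minimal at $t=m_1$. So $\tilde f=\tilde h$ in this case. In all cases, (3.17) holds for both problems with error at most $\eta=e^{-cL^2}+e^{-c\tilde L^2}$.

Thus $f$ and $\tilde f$ are even log-concave densities with variances of order $s$. Define $\ell>0$ by $f(\ell)=f(0)/e$. Log-concavity gives $f\ge f(0)/e$ on $[-\ell,\ell]$, $f(x)\le f(0)e^{1-|x|/\ell}$ everywhere, and $|p|\le2/\ell$ on $[-\ell/2,\ell/2]$. Hence $\ell\asymp\sqrt s\asymp1/f(0)$. The same holds for $\tilde f$.

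Introduce $b_j=a_js^{j+1}$ and $\tilde b_j=\tilde a_js^{j+1}$, which are bounded by 4, and
$$y_j=s^{-j}\big(\mu_j(\tau_{k-1})-\mu_j(\tau_k)\big),\qquad z_j=s^{-j}\int H_{2j}(\tilde f-f).$$
Then $|y_j-z_j|\le C\eta$. Also $s^k\le\mu_k(\tau_{k-1})=\int H_{2k}\tilde h\le Cs^k$, so $y_k\asymp\varepsilon_k$. By (3.14),
$$D^2:=s\int(p-\tilde p)^2(f+\tilde f)=\sum_{j=1}^k(b_j-\tilde b_j)z_j.$$
We claim that
$$|z|\le CD,\qquad|b-\tilde b|\le CD.\tag{3.20}$$

The first bound follows from (3.16), with $l=\sqrt s$ and $f_1=\tilde f$, and the Cauchy–Schwarz inequality. For the second, put $d(t)=\sqrt s\,(p-\tilde p)(\sqrt s\,t)$. By (3.4),
$$s(\tilde\lambda-\lambda)+\sum_{j=1}^k(b_j-\tilde b_j)s^{-j}H_{2j}(\sqrt s\,t)=d(t)\sqrt s\,(p+\tilde p)(\sqrt s\,t)-2d'(t).$$
On a fixed interval $|t|\le c$, the $L^2$ norm of $d$ is at most $CD$ and the factor multiplying $d$ is bounded. Integrate against fixed smooth functions, supported inside this interval, that are dual to $1,t,\dots,t^{2k}$. This shows that the coefficients of the polynomial on the left are $O(D)$. The polynomials $s^{-j}H_{2j}(\sqrt s\,t)$ are monic, of distinct degrees, with bounded coefficients, so (3.20) follows.

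For $j<k$ we have $y_j\le0$ if $b_j>0$, and $y_j\ge0$ if $\tilde b_j>0$. Hence $(b_j-\tilde b_j)y_j\le0$, and
$$D^2\le b_ky_k+C\eta D.$$
By (3.20), $b_k\le CD$ and $y_k\le C(D+\eta)$. The first of these gives $D\le C(\varepsilon_k+\eta)$, and the two together give $D\le C(b_k+\eta)$. Therefore
$$|b-\tilde b|\le C(\varepsilon_k+\eta),\qquad|b-\tilde b|+\varepsilon_k\le C(b_k+\eta).$$
Now $L^{-2}=\max_{j\ge2}(b_j/s^{j+1})^{1/(j-1)}$, and similarly for $\tilde L$. For $0\le t\le4$ and $2\le j\le k$,
$$(t/s^{j+1})^{1/(j-1)}=s^{-1}(t/s^2)^{1/(j-1)}\le C(t/s^{k+1})^{1/(k-1)}.$$
Consequently
$$L^{-2}\le\tilde L^{-2}+C\Psi+C\eta^{1/(k-1)},\qquad\tilde L^{-2}+\Psi\le CL^{-2}+C\eta^{1/(k-1)}.$$
The ratio of $\eta^{1/(k-1)}$ to $L^{-2}+\tilde L^{-2}$ tends to zero as $L_1\to\infty$. Fixing $L_1$ large enough, we absorb these terms and obtain (3.19).

*Case B: $\min(L,\tilde L)<L_1$.* Here $s\le C$, and both sides of (3.19) are at most $C$. We show that both are at least $c$. This is clear if $\max(L,\tilde L)\le L_2$, where $L_2>L_1$ is a constant to be chosen. Otherwise, let $\tau'$ be that one of $\tau_k,\tau_{k-1}$ whose value of $L$ exceeds $L_2$, and let $\tau''$ be the other.

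For large $L_2$, (3.2) forces the first multiplier of $\tau'$ to be positive. Hence $m_1=\mu_1(\tau')\le C$. Comparing the Lagrangian of $\tau'$ at $\tau'$ and at $N(0,m_1)$ gives
$$r(\tau')\ge m_1/(1+m_1)-CL_2^{-2}.$$
On the other hand, $\tau''$ lies in the compact set of priors on $[-2L_1,2L_1]$ with $\mu_1\ge s_0$. On this set (2.2) is strict, so upper semicontinuity gives $r(\tau'')\le m_1/(1+m_1)-2c_4$ with $c_4>0$. Choose $L_2$ so that $r(\tau')\ge r(\tau'')+c_4$.

Since $r(\tau_k)\le r(\tau_{k-1})$, we must have $\tau''=\tau_k$, and so $L^{-2}\ge c$. Finally, mixing $\tau_{k-1}$ with weight $\varepsilon_k$ of the point mass at 0 produces a member of $P_k$. By concavity, $r(\tau_k)\ge r(\tau_{k-1})-\varepsilon_k$. Hence $\varepsilon_k\ge c_4$ and $\Psi\ge c$. This proves (3.19) and the theorem. □

**Remarks.** (a) Let $\sigma\ge1$. If $m_k=\sigma^{2k}$ is the only finite bound, then $s\asymp\sigma^2$ and $\varepsilon_k=1$. Hence
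$$N\asymp\sigma^{2(k+1)/(k-1)},\qquad B\asymp\sigma^{(k+1)/(k-1)}.$$
Under a fourth moment bound there are of order $\sigma^6$ atoms. They extend to a distance of order $\sigma^3$, although the standard deviation of the prior is at most $\sigma$.

(b) Let $\sigma\ge1$, and let the only finite bounds be $m_1=\sigma^2$ and $m_k=(1-\varepsilon)(2k-1)!!\,\sigma^{2k}$, where $0<\varepsilon\le1-1/(2k-1)!!$. Then $\tau_{k-1}$ is normal and $\varepsilon_k=\varepsilon$, so
$$N\asymp(\sigma^{2k+2}/\varepsilon)^{1/(k-1)},$$
uniformly in $\sigma$ and $\varepsilon$. This is the rate at which the discrete alternative in Feldman's theorem turns into the normal one. For $k=2$, the number of atoms is inversely proportional, up to constants, to the amount by which the permitted kurtosis falls below 3.

(c) The theorem gives orders of magnitude. We do not obtain a limit for $N/\Phi$, and we claim no uniformity as $s\to0$. When $\tau_{j-1}$ is itself discrete, $\varepsilon_j$ involves one of its moments, for which we have no closed form.

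Theorem 2 shows that $\Phi$ also governs the minimax risk. Let $I_k$ be the infimum of $I(f_1)$ over all probability densities $f_1$ with a finite $2k$th moment that satisfy
$$\int H_{2j}f_1\le m_j,\qquad j=1,\dots,k.$$
These densities need not be normal mixtures. They include $h_\tau$ for every $\tau\in P_k$, so $r(\tau_k)\le1-I_k$.

**THEOREM 2.** *Let $k\ge2$ and $s_0>0$. There are positive constants $c$, $C$ and $\Phi_0$, depending only on $k$ and $s_0$, such that if $s\ge s_0$ and $\Phi_0\le\Phi<\infty$, then*
$$e^{-C\Phi}\le1-I_k-r(\tau_k)\le e^{-c\Phi}.$$

**PROOF.** The middle expression is $I(h)-I_k$, and $L^2\asymp\Phi$ is large. The variational description of $\lambda$ gives $I_k\ge\lambda-\sum a_jm_j$. By (3.13), applied to $f$ and $h$,
$$I(h)=\lambda-\sum a_jm_j+\int(p-\psi)^2h.$$
The upper bound now follows from (3.15).

For the lower bound, use Theorem 1(iii) to select atoms $t_1,\dots,t_{2k+1}$ at mutual distances at least $cL$, and put $t_0=4L$. Lagrange interpolation gives numbers $e_i$, with $e_0=1$ and $|e_i|\le C$, such that $\sum e_iP(t_i)=0$ for every polynomial $P$ of degree at most $2k$. Let $\phi_L$ be $\phi$ multiplied by a smooth cutoff that equals 1 on $[-L,L]$ and 0 outside $[-2L,2L]$. Put
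$$\chi(x)=\sum_{i=0}^{2k+1}e_i\phi_L(x-t_i).$$
Convolution does not raise the degree of a polynomial, so $\chi$ is orthogonal to all polynomials of degree at most $2k$. Since $F=g*\phi$ vanishes at the atoms, (3.3) gives
$$\int g\chi=F(4L)+O(e^{-cL^2})\ge1.$$
The functions $\chi$, $\chi'$ and $h'$ are bounded by $C$. Also $\chi$ vanishes outside $[-6L,6L]$, and on this interval $h\ge\phi(8L)$. Hence, for $0<t\le\frac12e^{-C_1L^2}$ with $C_1$ large, $h-t\chi$ is one of the densities in the definition of $I_k$, and Taylor's formula gives
$$I(h-t\chi)\le I(h)+t\int(\psi^2-2\psi')\chi+t^2e^{C_1L^2}=I(h)-t\int g\chi+t^2e^{C_1L^2}.$$
Taking $t=\frac12e^{-C_1L^2}$ yields $I(h)-I_k\ge\frac14e^{-C_1L^2}$. □

## REFERENCES

BARLETTA, L. and DYTSO, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.

BEREZIN, F. A. and SHUBIN, M. A. (1991). *The Schrödinger Equation*. Kluwer, Dordrecht.

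BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

BICKEL, P. J. and COLLINS, J. R. (1983). Minimizing Fisher information over mixtures of distributions. *Sankhyā Ser. A* **45** 1–19.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Minimax risk over $l_p$-balls for $l_q$-error. *Probab. Theory Related Fields* **99** 277–303.

DYTSO, A., POOR, H. V., BUSTIN, R. and SHAMAI, S. (2018). On the structure of the least favorable prior distributions. *Proc. IEEE Internat. Symp. Inform. Theory*.

DYTSO, A., YAGLI, S., POOR, H. V. and SHAMAI, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Trans. Inform. Theory* **66** 2006–2022.

FELDMAN, I. (1991). Constrained minimax estimation of the mean of the normal distribution with known variance. *Ann. Statist.* **19** 2259–2265.

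FIRDAUS, I M. T. H., BARLETTA, L. and DYTSO, A. (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.

GHOSH, M. N. (1964). Uniform approximation of minimax point estimates. *Ann. Math. Statist.* **35** 1031–1047.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

LEVIT, B. YA. (1980). On the second order asymptotically minimax estimates. *Theory Probab. Appl.* **25** 561–576.

LI, L. (2026). Support asymptotics of the capacity-achieving input distribution for the Gaussian channel with peak and average power constraints via heat flow. arXiv:2612.25946.

LUENBERGER, D. G. (1969). *Optimization by Vector Space Methods*. Wiley, New York.

MA, Y., WU, Y. and YANG, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
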